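\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title{On the optimal number of inner steps in the multi-step extended maximum residual Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additional inner steps are shown to slow down the multi-step extended maximum residual Kaczmarz method in the worst case, even when they cost nothing.
For large incoherent systems with $n$ unknowns and condition number at most $1+\delta\le2$, the exact exponent of the worst-case error after $k$ outer iterations is determined for each number $\omega$ of inner steps.
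Up to factors $k^{o(1)}$, the best choice is $\omega=n\max\{\delta^2,1/k\}$, and its error is $k^{-\alpha}(\delta+k^{-1/2})^{1-2\alpha}$, where $\alpha=0.182\ldots$ is the exponent of matching pursuit.
In particular, for $\delta=0$ an inexact auxiliary vector gives the exponent $1/2$, whereas the exact one gives only $\alpha$.
\end{abstract}

\section{Introduction}\label{sec1}
Let $x_*=A^\dagger b$ be the least squares solution of a possibly inconsistent system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
The randomized extended Kaczmarz method \cite{ZF} computes $x_*$ by combining the row steps of \cite{SV} with column steps. The column steps drive an auxiliary vector $z_k$ to $b_\perp=b-Ax_*$. A tight bound for this method was given in \cite{Du}, maximum residual controls were analyzed in \cite{Nut,PP}, and repeated column steps were used in \cite{BW}. Xiao, Yin and Zheng \cite{XYZ} proposed the multi-step extended maximum residual Kaczmarz (MEMRK) method, which makes $\omega$ column steps before each greedy row step. Their error bound decreases with $\omega$, and they leave the optimal $\omega$ undetermined.

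That bound suggests that a more accurate $z_k$ is always better, so that only cost limits $\omega$. It says little about the first iterations on a large system, however, because its contraction factor is at least $1-1/n$. Dimension-free bounds are known when $z_k=b_\perp$ exactly. The method is then matching pursuit, whose worst-case error on the convex hull of the signed rows is $k^{-\alpha+o(1)}$ with $\alpha=0.182\ldots$ \cite{Sil,KS}; see \cite{DT,KT,Liv} for earlier estimates. We ask whether an inexact $z_k$ can beat this rate, and which $\omega$ is best if column steps are free.

In this paper, both questions are answered for matrices with small entries. If the condition number is at most $1+\delta\le 2$ and $K=n/\omega\in[1,k]$, the worst-case error is
\begin{equation}\label{law}
k^{o(1)}\,\bigl(\delta+K^{-1/2}\bigr)\,(K/k)^{\alpha}
\end{equation}
as long as $K\le k/(36\ln k)$, and \eqref{law} remains a lower bound for the larger $K$. Thus the error grows polynomially with $\omega$ once $\omega$ exceeds $n\max\{\delta^2,1/k\}$. The gain comes from the lag of $z_k$, which reveals the right-hand side gradually and so imitates the relaxed greedy algorithm \cite{Jon,BCDD}. Unequal singular values bend the path along which it is revealed, and this limits the gain.

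The paper has three further sections. Section \ref{sec2} states the main theorem and proves the upper bound. Section \ref{sec3} constructs examples that attain it, and Section \ref{sec4} concludes.

\section{The worst-case error of the multi-step extended maximum residual Kaczmarz method}\label{sec2}
In this section, the method and the known results are recalled, and then the worst-case error is estimated.

Throughout, $A$ has full column rank, rows $a_i^T$ of unit Euclidean norm, and columns $A_{(l)}$. Its condition number is $\kappa=\sigma_{\max}/\sigma_{\min}$. The letters $c,C$ denote positive absolute constants, and $c_\beta$ depends only on $\beta$. The method of \cite{XYZ}, started from zero, is Algorithm \ref{alg}. Ties may be broken arbitrarily.

\begin{algorithm}[!htbp]
\caption{The MEMRK method}\label{alg}
\begin{algorithmic}[1]
\State Set $x_0=0$ and $z_0=b$
\For{$j=1,\ldots,k$}
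\State Set $z=z_{j-1}$
\For{$t=1,\ldots,\omega$}
\State Draw $l$ with probability $\|A_{(l)}\|^2/m$ and set $z\leftarrow z-A_{(l)}A_{(l)}^Tz/\|A_{(l)}\|^2$
\EndFor
\State Set $z_j=z$ and choose $i$ maximizing $|(b-z_j-Ax_{j-1})_i|$
\State Set $x_j=x_{j-1}+(b-z_j-Ax_{j-1})_i\,a_i$
\EndFor
\end{algorithmic}
\end{algorithm}

We have $b-z_j=Ay_j$, where $y_j$ is the iterate of randomized coordinate descent after $\omega j$ steps \cite{Dum,MNR}. Hence the row steps follow a moving \emph{target} $y_j$:
\begin{equation}\label{chase}
x_j=x_{j-1}+a_ia_i^T(y_j-x_{j-1}),\qquad r_j:=|a_i^T(y_j-x_{j-1})|=\|A(y_j-x_{j-1})\|_\infty .
\end{equation}
With a fixed target, \eqref{chase} is matching pursuit. For a set $\cR$ of unit vectors, let $\|v\|_\cR$ be the infimum of $\sum|c_a|$ over the representations $v=\sum_{a\in\cR}c_aa$. If $\cA$ is the set of rows of $A$, then
\begin{equation}\label{dual}
\|v\|\le\|v\|_\cA,\qquad |u^Tv|\le\|Au\|_\infty\|v\|_\cA .
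\end{equation}
Let $\gamma=1.15\ldots$ be the root of
\begin{equation}\label{gam}
(1+\gamma)^{1/(2+\gamma)}\Bigl(1+\frac1{1+\gamma}\Bigr)=1+\frac1\gamma,
\qquad\text{and put}\qquad \alpha=\frac{\gamma}{2(2+\gamma)} .
\end{equation}
The two known results that we use on these iterations are as follows.

\begin{lemma}[\cite{ZF}]\label{lemZF}
Let $h=\sigma_{\min}^2/m$. After $t$ column steps, $\E\|z-b_\perp\|^2\le(1-h)^t\|Ax_*\|^2$.
\end{lemma}

\begin{theorem}[\cite{KS}]\label{thmKS}
For every $\beta\in(\alpha,1/2)$ there are a set $\cD$ of unit vectors in $\ell^2$ and a linear combination $f$ of two of them with the following properties. In matching pursuit for $f$, the selected vector is unique up to sign at every step, and the residuals $f_0=f,f_1,\ldots$ satisfy
\[
\|f_p\|\ge c_\beta(p+1)^{-\beta},\qquad \langle f_p,f\rangle>0 .
\]
\end{theorem}

The rate is Theorem 1 of \cite{KS}, and the other properties are established in its proof. The vector $f$ is defined in Section 2.1 there, and the strict inequalities that give uniqueness are in Proposition 1. Lemma 1 and Proposition 3 there show that the nonzero coordinates of all residuals are negative.

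To define the worst-case error, put
\[
\zeta=\sqrt{\ln(2m)}\,\max_{i,l}|A_{il}|,\qquad K=n/\omega,\qquad K_+=\max\{K,1\}.
\]
For an integer $k\ge2$, a rational $K>0$ and $0\le\delta\le1$, let
\[
W(k,K,\delta)=\sup\bigl(\E\|x_k-x_*\|^2\bigr)^{1/2}.
\]
The supremum is over all systems \eqref{sys}, of any size for which $\omega=n/K$ is an integer, such that
\begin{equation}\label{class}
\kappa\le1+\delta,\qquad \|x_*\|_\cA\le1,\qquad \zeta\le1/k .
\end{equation}
The second condition is the usual one for matching pursuit. The third keeps the random part of $Ay_j$ small. For $k\le c\sqrt n/\ln(2m)$, it holds with high probability after a uniformly random rotation of the unknowns, and such a rotation does not affect the first two.

Three lemmas prepare the upper bound. The first describes the path of the target.

\begin{lemma}\label{lempath}
Let $\kappa\le2$ and $\|x_*\|\le1$. Then $y_j=\theta_jx_*+v_j+\xi_j$, where $\theta_j=1-(1-h)^{\omega j}$, $v_0=0$, and
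\[
\E\Bigl(\sum_{j\ge1}\|v_j-v_{j-1}\|\Bigr)^2\le C(\kappa-1)^2,\qquad \E\|A\xi_j\|_\infty^2\le C\zeta^2 .
\]
If $A^TA$ is diagonal, then also $\E\|A(y_j-\E y_j)\|_\infty^2\le C\zeta^2$.
\end{lemma}

\begin{proof}
Write the auxiliary vector after $t$ column steps as $b_\perp+Aw_t$, so that $w_0=x_*$ and $y_j=x_*-w_{\omega j}$. If step $t$ draws column $l$, then $w_t=w_{t-1}-g_te_l$ for a scalar $g_t$, and
\[
\|Aw_{t-1}\|^2-\|Aw_t\|^2=g_t^2\|A_{(l)}\|^2\ge\sigma_{\min}^2g_t^2 .
\]
Therefore $\sum_tg_t^2\le\kappa^2$. With $H=A^TA/m$, the vectors $M_t=g_te_l-Hw_{t-1}$ are martingale differences, and
\[
w_t=(1-h)w_{t-1}-M_t-(H-hI)w_{t-1}.
\]
This gives the decomposition, with
\[
\xi_j=\sum_{t\le\omega j}(1-h)^{\omega j-t}M_t,\qquad v_j=\sum_{t\le\omega j}(1-h)^{\omega j-t}(H-hI)w_{t-1}.
\]
Each summand of $v_j$ appears once and then shrinks monotonically to zero. Hence $\sum_j\|v_j-v_{j-1}\|\le2h(\kappa^2-1)\sum_{t\ge0}\|w_t\|$. By Lemma \ref{lemZF}, $(\E\|w_t\|^2)^{1/2}\le\kappa(1-h)^{t/2}$, and Minkowski's inequality yields the first bound.

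Martingale differences in $\R^m$ satisfy $\E\|\sum Y_t\|_p^2\le(p-1)\sum\E\|Y_t\|_p^2$ for $p\ge2$ \cite{Pin}. Taking $p=2+\ln m$ gives $\E\|\sum Y_t\|_\infty^2\le C\ln(2m)\sum\E\|Y_t\|_\infty^2$. The second bound follows because $\E\|AM_t\|_\infty^2\le4\max|A_{il}|^2\,\E g_t^2$.

Finally, $y_j-\E y_j=\sum_{t\le\omega j}(I-H)^{\omega j-t}M_t$. If $H$ is diagonal, the entries of $A(I-H)^{\omega j-t}$ are no larger in modulus than those of $A$, so the same argument applies.
\end{proof}

The next lemma shows that a slowly moving target is followed closely. Its model is the case $y_j=(j/k)x_*$, in which $kx_j/j$ is exactly the relaxed greedy iterate of \cite{BCDD}.

\begin{lemma}\label{lemtrack}
Let $\|x_*\|_\cA\le1$ and $x_0=0$. Let the targets in \eqref{chase} be $y_j=\theta_jx_*+v_j+\xi_j$ with $\theta_0=0$ and $v_0=0$. Put $\Delta_j=|\theta_j-\theta_{j-1}|$, $\varepsilon_j=\|A\xi_j\|_\infty$, and
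\[
V_N=\sum_{j\le N}\|v_j-v_{j-1}\|,\qquad Q_N=3\sum_{j\le N}(\Delta_j+\varepsilon_j)^2 .
\]
Then
\[
\Phi_N:=\Bigl(\|\theta_Nx_*+v_N-x_N\|^2+\tfrac12\sum_{j\le N}r_j^2\Bigr)^{1/2}\le V_N+\sqrt{Q_N}.
\]
\end{lemma}

\begin{proof}
Let $u_j=\theta_jx_*+v_j-x_j$, $u'=u_{j-1}+v_j-v_{j-1}$ and $u''=u'+(\theta_j-\theta_{j-1})x_*$. Since $u''=y_j-x_{j-1}-\xi_j$, we have $\|Au''\|_\infty\le r_j+\varepsilon_j$. By \eqref{dual},
\[
\|u''\|^2\le\|u'\|^2+2(u''-u')^Tu''\le\|u'\|^2+2\Delta_j(r_j+\varepsilon_j).
\]
The row step gives $\|u_j\|^2\le\|u''\|^2-r_j^2+2r_j\varepsilon_j$. Therefore
\[
\|u_j\|^2+\tfrac12r_j^2\le\|u'\|^2-\tfrac12r_j^2+2r_j(\Delta_j+\varepsilon_j)+2\Delta_j\varepsilon_j\le\|u'\|^2+3(\Delta_j+\varepsilon_j)^2 .
\]
Thus $\Phi_j^2\le(\Phi_{j-1}+\|v_j-v_{j-1}\|)^2+3(\Delta_j+\varepsilon_j)^2$, and the claim follows by induction.
\end{proof}

When the target has almost stopped, we need Sil'nichenko's bound \cite{Sil} in a form that keeps the Euclidean norm of the initial error and allows a perturbation. An unperturbed bound of this form, with $1/6$ in place of $\alpha$, is in \cite{Tem}. The comparison of residuals at two different times goes back to \cite{KT,Sil}.

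\begin{lemma}\label{lemMP}
Start \eqref{chase} from any $x_0$ with $\|x_*-x_0\|\le R$ and $\|x_*-x_0\|_\cA\le B$, where $B>0$. If $\|A(y_j-x_*)\|_\infty\le\varepsilon$ for $1\le j\le p$, then
\[
\|x_*-x_p\|^2\le CR^{2-4\alpha}(B^2/p)^{2\alpha}+3\varepsilon\bigl(B+\sqrt{2p}\,R+2p\varepsilon\bigr).
\]
\end{lemma}

\begin{proof}
Let $u_j=x_*-x_j$ and $B_j=B+r_1+\cdots+r_j$. We have
\begin{equation}\label{onestep}
\|u_j\|^2\le\|u_{j-1}\|^2-r_j^2+2\varepsilon r_j,\qquad \|Au_{j-1}\|_\infty\le r_j+\varepsilon .
\end{equation}
The first inequality implies $\sum r_j^2\le2R^2+4p\varepsilon^2$, and so $B_p\le B+\sqrt{2p}\,R+2p\varepsilon$. Define
\[
E_j=\|u_p\|^2-3\varepsilon B_p+r_{j+1}^2+\cdots+r_p^2 .
\]
It suffices to bound $E_p$ by the first term in the claim, and we may assume $E_p>0$. By \eqref{onestep}, $E_j\le\|u_j\|^2-\varepsilon B_p$. For $j\le l<p$, \eqref{dual} gives
\[
\|u_j\|^2=u_l^Tu_j+u_j^T(u_j-u_l)\le(r_{l+1}+\varepsilon)B_j+(r_{j+1}+\varepsilon)(B_l-B_j).
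\]
Hence
\begin{equation}\label{twotime}
E_j\le r_{l+1}B_j+r_{j+1}(B_l-B_j).
\end{equation}
Taking $l=j$ gives $r_{j+1}\ge E_j/B_p>0$. Thus $E_{j+1}\le E_j-E_j^2/B_p^2$, which implies
\begin{equation}\label{first}
E_p\le B_p^2/p .
\end{equation}

Let $E(t)$ be the piecewise linear function on $[B,B_p]$ with $E(B_j)=E_j$, and let $r(t)=-E'(t)$. Then $r(t)=r_{j+1}$ on $(B_j,B_{j+1})$, and \eqref{twotime} implies $E(t)\le r(t')t+r(t)(t'-t)$ for almost all $t$ and $t'>t$. Put $s=(1+\gamma)^{1/(2+\gamma)}=1.27\ldots>\gamma$. Equation \eqref{gam} says that $s^{-1-\gamma}+s-1=1/\gamma$.

Suppose that $T=B_p/s>B$, and let $I=\int_B^Tr(t)t^\gamma dt$. Take $t'=st$, multiply by $t^{\gamma-1}$ and integrate over $[B,T]$. Since $\int_T^{sT}r\le E(T)$, we obtain
\[
\frac{E(T)T^\gamma-E_0B^\gamma+I}{\gamma}\le s^{-1-\gamma}\bigl(I+(sT)^\gamma E(T)\bigr)+(s-1)I=\frac I\gamma+\frac{E(T)T^\gamma}{s}.
\]
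So $(1-\gamma/s)E(T)T^\gamma\le E_0B^\gamma$, and hence $E_pB_p^\gamma\le CR^2B^\gamma$. The last inequality is trivial if $B_p\le sB$. Eliminating $B_p$ by \eqref{first} gives $E_p^{1+\gamma/2}\le CR^2(B^2/p)^{\gamma/2}$, as required.
\end{proof}

The main result is Theorem \ref{main}.

\begin{theorem}\label{main}
Let $k\ge2$, $0\le\delta\le1$, and let $K>0$ be rational.
\begin{enumerate}
\item[(i)] If $K_+\le k/(36\ln k)$, then
\[
W(k,K,\delta)\le C\bigl(\delta+K_+^{-1/2}\bigr)\Bigl(\frac{K_+\ln k}{k}\Bigr)^{\alpha}.
\]
\item[(ii)] Always $W(k,K,\delta)\ge e^{-k/K}$. If $K\le k$, then for every $\beta>\alpha$,
\[
W(k,K,\delta)\ge c_\beta\bigl(\delta+K_+^{-1/2}\bigr)\Bigl(\frac{K_+}{k}\Bigr)^{\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Section \ref{sec3}. For (i), let $N=\lceil16K_+\ln k\rceil\le k/2$. Since $\sigma_{\min}^2\le m/n\le\sigma_{\max}^2$, we have $1/(4K)\le\omega h\le1/K$. Hence $1-\theta_N\le k^{-4}$ and $\sum\Delta_j^2\le\max\Delta_j\le1/K_+$.

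Apply Lemma \ref{lemtrack} to the decomposition of Lemma \ref{lempath}, and put $R=2V_N+\sqrt{Q_N}+K_+^{-1/2}$. Then
\[
\E R^2\le C(\delta^2+1/K_++N\zeta^2)\le C(\delta^2+1/K_+).
\]
Moreover, $\|x_*-x_N\|\le\Phi_N+\|v_N\|+1-\theta_N\le R$, and
\[
\|x_*-x_N\|_\cA\le1+\sum_{j\le N}r_j\le1+\sqrt{2N}\,R\le3\sqrt N\,R .
\]
Let $\varepsilon=\|z_N-b_\perp\|/\sigma_{\min}$. Column steps never increase $\|z-b_\perp\|$, so $\|A(y_j-x_*)\|_\infty\le\|y_j-x_*\|\le\varepsilon$ for all $j\ge N$. Lemma \ref{lemZF} gives $\E\varepsilon^2\le4k^{-4}$. Applying Lemma \ref{lemMP} to the remaining $k-N$ steps, we get
\[
\|x_*-x_k\|^2\le CR^2(N/k)^{2\alpha}+C\varepsilon\sqrt k\,R+6k\varepsilon^2\le CR^2(N/k)^{2\alpha}+Ck^2\varepsilon^2 .
\]
Since $R^2(N/k)^{2\alpha}\ge k^{-2}$, taking expectations completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $K_*=\lfloor\min\{\delta^{-2},k/(36\ln k)\}\rfloor$. As $k\to\infty$, uniformly in $\delta\in[0,1]$, both $\inf_KW(k,K,\delta)$ and $W(k,K_*,\delta)$ equal
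\[
k^{-\alpha+o(1)}\bigl(\delta+k^{-1/2}\bigr)^{1-2\alpha}.
\]
For every $\epsilon>0$ there is $\epsilon'>0$ such that, for large $k$, $W(k,K,\delta)\ge k^{\epsilon'}W(k,K_*,\delta)$ whenever $K_+/K_*\notin[k^{-\epsilon},k^{\epsilon}]$.
\end{corollary}

\begin{proof}
Put $F=K_*^{\alpha-1/2}k^{-\alpha}$, which has the stated order. Since $\delta\le K_*^{-1/2}$, part (i) gives $W(k,K_*,\delta)\le k^{o(1)}F$. We now apply part (ii).

If $K_+\le K_*$, then $W\ge k^{-o(1)}(K_*/K_+)^{1/2-\alpha}F$. If $K_*<K\le k$, then $W\ge k^{-o(1)}(K/K_*)^\alpha F$, because either $\delta\ge(2K_*)^{-1/2}$ or $K/K_*\le C\ln k$. If $K>k$, then $W\ge1/e$, while $F\le k^{-\alpha}$.
\end{proof}

Thus the exponent $1/2$ is attainable exactly when $\delta\le k^{-1/2+o(1)}$. For any fixed $\delta>0$, no choice of $\omega$ improves on the exponent $\alpha$.

\section{Worst-case examples}\label{sec3}
In this section, Theorem \ref{main}(ii) is proved. The random iteration is first reduced to a deterministic one, and two examples are then given for the latter.

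Let $d=\delta/2$, and define
\[
\theta(t)=1-e^{-t}\cosh(dt),\qquad \varphi(t)=e^{-t}\sinh(dt).
\]
A \emph{model} consists of a finite-dimensional Euclidean space $V$, a finite set $\cR\subset V$ of unit rows, and orthogonal vectors $x_*,g\in V$ with $\|g\|=\|x_*\|$ and $\|x_*\|_\cR\le1$. A \emph{run} of the model is any sequence \eqref{chase} with rows $\cR$, initial vector zero and targets
\[
\bar y_j=\theta(j/K)\,x_*+\varphi(j/K)\,g .
\]
When $\delta=0$, the vector $g$ plays no role and can be taken in an extra dimension.

\begin{lemma}\label{lemtransfer}
If every run of a model satisfies $\|x_k-x_*\|\ge E_0$, then $W(k,K,\delta)\ge E_0$.
\end{lemma}

\begin{proof}
Let $n$ be large and even, with $n/K$ an integer. Split $V$ into $V_+=\operatorname{span}(x_*+g)$ and its orthogonal complement $V_-$, which contains $x_*-g$. Embed $V_+$ and $V_-$ isometrically in the first and last $n/2$ coordinates of $\R^n$, respectively. Let $M=|\cR|$, let $T\in[2Mn,4Mn)$ be a power of two, and put
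\[
m=M+T,\qquad G=\frac mn\operatorname{diag}\bigl((1+d)I_{n/2},(1-d)I_{n/2}\bigr),\qquad S=G-\sum_{a\in\cR}aa^T .
\]
The matrix $S$ is positive semidefinite, has trace $T$, and leaves $V$ invariant. Choose orthonormal eigenvectors $q_l$ of $S$, with eigenvalues $\lambda_l$, so that the first $\dim V$ of them span $V$. Let $(h_{il})$ consist of $n$ columns of a Hadamard matrix of order $T$. Let $A$ have the rows $\cR$ and the $T$ \emph{filler} rows $\sum_lh_{il}\sqrt{\lambda_l/T}\,q_l$.

The fillers are unit vectors, and their projections on $V$ have squared norm at most $3\dim V/n$. Moreover $A^TA=G$, so $\kappa^2=(1+d)/(1-d)\le(1+\delta)^2$.

Now rotate each half of $\R^n$, together with the rows and $V$, by a uniformly random orthogonal map. This leaves $G$ unchanged. By concentration on the sphere and a union bound over the $O(n^2)$ entries, some such rotation makes all entries of $A$ of size $O(\sqrt{\ln n/n})$. Fix that rotation, and let $b=Ax_*+b_\perp$ with any $b_\perp$ in the null space of $A^T$. Then $\zeta\to0$ as $n\to\infty$, and \eqref{class} holds for large $n$.

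We have $\E y_j=x_*-(I-G/m)^{nj/K}x_*$, which tends to
\[
\bigl(1-e^{-(1+d)j/K}\bigr)\frac{x_*+g}2+\bigl(1-e^{-(1-d)j/K}\bigr)\frac{x_*-g}2=\bar y_j .
\]
By Lemma \ref{lempath}, there are events of probability tending to one on which $\max_{j\le k}\|A(y_j-\bar y_j)\|_\infty$ tends to zero uniformly.

Take any sequence of outcomes in these events, with $n\to\infty$. Pass to a subsequence along which each step either always selects the same row of $\cR$ or always selects a filler. We claim that $\|x_j-\bar x_j\|\to0$ for all $j\le k$, for some run $(\bar x_j)$ of the model. Assume this for $j-1$. If step $j$ selects a fixed row of $\cR$, that row is a maximizer in the limit. If it selects a filler, then $r_j\to0$, because $\bar y_j-\bar x_{j-1}\in V$. In that case all residuals of the model vanish, and its step is zero as well. This proves the claim.

Consequently, for every $E_1<E_0$, we have $\|x_k-x_*\|\ge E_1$ on these events for all large $n$.
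\end{proof}

The model with $\delta=0$ and $\cR=\{x_*\}$ has error $e^{-k/K}$. As $W$ is nondecreasing in $\delta$, this proves the first assertion of Theorem \ref{main}(ii).

For the second assertion, we may assume $\beta<1/2$. Take $\cD$ and $f$ from Theorem \ref{thmKS} and scale $f$ so that it is a combination of two vectors of $\cD$ with coefficients of total modulus $1/10$. Keep only these two vectors and those selected in the first $k$ steps. Then $\cD$ is finite and $\|f\|_\cD\le1/10$.

Both examples use the following rows, which turn an error along a unit vector $w$ into many copies of $f$. Let $0<\vartheta\le1/10$ and $\tau=(1-\vartheta^2-\|f\|^2)^{1/2}$. Take $k$ mutually orthogonal subspaces, called \emph{blocks}, all orthogonal to $w$. Block $l$ is spanned by a copy $(\cD^l,f^l)$ of $(\cD,f)$ and a unit vector $e^l$ orthogonal to that copy. Its rows are $e^l$, the vectors of $\cD^l$, and the \emph{entry row}
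\[
t^l=\vartheta w+\tau e^l+f^l .
\]
All other rows, as well as $x_*$ and $g$, will be orthogonal to the blocks. For a run, put
\[
\rho_j=w^T(\bar y_j-x_{j-1}),\qquad X_j=w^Tx_{j-1}.
\]
In a block from which no row has been selected, the entry row has residual $\vartheta\rho_j$ and the other rows have residual zero. Such a block exists at every step $j\le k$, so
\begin{equation}\label{floor}
r_j\ge\vartheta|\rho_j| .
\end{equation}
The first selection of an entry row is called an \emph{opening}, and any later selection of it a \emph{repetition}. An opening of block $l$ at step $j$ adds $\mu_lt^l$ to the iterate, where $\mu_l=\vartheta\rho_j$. It multiplies the $w$-component of $\bar y_j-x$ by $1-\vartheta^2$, and so lowers its square by at most $2\mu_l^2$.

\begin{lemma}\label{lemblocks}
Assume the following for each step $j\le k$ that is not preceded by a repetition: $r_j>0$, and $\rho_j/\rho_{j'}\ge1/2$ if $j'$ is the last opening before $j$. Then the run has no repetition. If in addition $|\mu_l|\le C\vartheta\varrho$ for all opened blocks and $\sum\mu_l^2\ge c\varrho^2$, for some $\varrho>0$, then
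\[
\|x_k-x_*\|\ge c_\beta\,\varrho\,(k\vartheta^2)^{-\beta}.
\]
\end{lemma}

\begin{proof}
Suppose that the first repetition selects $t^l$ at step $j$. By assumption, $\rho_j$ and the values of $\rho$ at all earlier openings have the same sign, say positive. The component of $\bar y_j-x_{j-1}$ in block $l$ is $-\mu_l(\chi\tau e^l+f^l_p)$. Here $p$ counts the steps taken in $\cD^l$, and $\chi$ is $0$ if $e^l$ has been selected and $1$ otherwise. So the residual of $t^l$ is
\[
\vartheta\rho_j-\chi\mu_l\tau^2-\mu_l\langle f_p,f\rangle .
\]
This is less than $\vartheta\rho_j\le r_j$, because $\langle f_p,f\rangle>0$.

To bound it from below, note that $\mu_l\langle f_p,f\rangle\le\|f\|_\cD\,r_j\le r_j/10$. If $\chi=1$, the row $e^l$ has had a residual of modulus $\tau\mu_l$ ever since block $l$ was opened. Hence $\tau\mu_l\le r_j$ and $\tau\mu_l\le\vartheta\rho_{j'}\le2\vartheta\rho_j$, which give $\vartheta\rho_j-\mu_l\tau^2\ge-r_j/2$. For either value of $\chi$, the residual of $t^l$ therefore lies strictly between $-r_j$ and $r_j$. This is a contradiction.

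Let $p_l$ be the final number of steps in $\cD^l$. The sum of $p_l+1$ over the opened blocks is at most $k$. By Theorem \ref{thmKS} and Jensen's inequality,
\[
\|x_k-x_*\|^2\ge c_\beta\sum\mu_l^2(p_l+1)^{-2\beta}\ge c_\beta\Bigl(\sum\mu_l^2\Bigr)^{1+2\beta}\bigl(k\max\mu_l^2\bigr)^{-2\beta}.\qedhere
\]
\end{proof}

The first example gives the term $K_+^{-1/2}$.

\begin{example}\label{ex1}
Let $\delta=0$, $K\le k$, $\vartheta=1/(10\sqrt{K_+})$, $\varrho=\vartheta/3$ and $x_*=\varrho w$. The only rows are those of the blocks. Since $\vartheta w=t^1-\tau e^1-f^1$, we have $\|x_*\|_\cR\le1$.
\end{example}

Each move of the target raises $\rho$, and before any repetition each step multiplies it by $1$ or $1-\vartheta^2$. So $0<\rho_j\le\varrho$, and Lemma \ref{lemblocks} excludes repetitions.

At $j_0=\lceil K\rceil$ we have $X_{j_0}\le2K_+\vartheta^2\varrho=\varrho/50$ and $\theta(j_0/K)\ge1-1/e$, whence $\rho_{j_0}\ge\varrho/2$. Since $0\le w^T(\bar y_k-x_k)\le w^T(x_*-x_k)$, it follows that
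\[
\varrho^2/4\le2\sum\mu_l^2+\|x_k-x_*\|^2 .
\]
Either the error is at least $c\varrho$, or the second part of Lemma \ref{lemblocks} applies. In both cases the error is at least $c_\beta K_+^{-1/2}(K_+/k)^\beta$. By Lemma \ref{lemtransfer} and monotonicity in $\delta$,
\begin{equation}\label{low1}
W(k,K,\delta)\ge c_\beta K_+^{-1/2}(K_+/k)^\beta .
\end{equation}

This example also shows the slowdown on a single system. Take $K=1$, and in Lemma \ref{lemtransfer} let $n$ be a large multiple of $2K_*$, where $K_*$ is as in Corollary \ref{cor} with $\delta=0$. The resulting system has root mean square error at least $c_\beta k^{-\beta}$ for $\omega=n$. By Theorem \ref{main}(i), the error is at most $C\sqrt{\ln k/k}$ for the much smaller $\omega=n/K_*$.

The second example gives the term $\delta$. The component $\varphi g$ of the target rises and returns to zero, and the rows are chosen so that this excursion leaves an error of order $\delta$ along $w$. Let $\Lambda$ be a large absolute constant. We may assume that
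\[
\delta^2K\ge\Lambda,\qquad k\ge\Lambda K,
\]
since otherwise \eqref{low1} or the bound $e^{-k/K}$ already proves Theorem \ref{main}(ii).

\begin{example}\label{ex2}
Put
\[
L=\lceil K/\Lambda\rceil,\quad L'=\lceil\Lambda K\rceil,\quad \vartheta=\Lambda^{-2}K^{-1/2},\quad \nu=\vartheta/10,\quad \nu'=\sqrt{1-\nu^2}.
\]
Let $x_*,w,u_1,\ldots,u_L,q_1,\ldots,q_{L'}$ be orthonormal, and let
\[
g=\frac1{\sqrt3}\Bigl(w+\frac1{\sqrt L}\sum u_l+\frac1{\sqrt{L'}}\sum q_l\Bigr).
\]
The rows are those of the blocks, the vectors $x_*$ and $q_l$, and the \emph{pair rows} $\nu w\pm\nu'u_l$.
\end{example}

Below, $c$ and $C$ do not depend on $\Lambda$, and $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in $k,K,\delta$. Put $\varrho=\nu\sqrt L\,\delta$ and $\psi_j=\varphi(j/K)/\sqrt3$, so that $\rho_j=\psi_j-X_j$. Note that $\nu\sqrt L\asymp\Lambda^{-5/2}$ and $\vartheta\sqrt{L'}\asymp\Lambda^{-3/2}$.

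Direct differentiation and elementary bounds on $\sinh$ and $\coth$ give, for $t\ge0$,
\begin{equation}\label{phi}
0<\theta'\le1,\qquad |\varphi'|\le d,\qquad d\,te^{-t}\le\varphi(t)\le d\,te^{-t/2},\qquad \varphi'\le-\varphi/4\ \text{ for }t\ge4 .
\end{equation}
In particular, the total variation of $\varphi$ is at most $5d$. The residual of the row $x_*$ is positive before every step, so $r_j>0$.

Let $U_l$ be the $u_l$-component of $\bar y_j-x_{j-1}$, and let $S_j=\sum_l|U_l|$. A \emph{pair step}, which selects a pair row, has $r_j=\nu|\rho_j|+\nu'|U_l|$. By \eqref{floor}, $\nu'|U_l|\ge0.9r_j$. The step leaves $|U_l|\le0.1r_j$, and so lowers $S$ by at least $r_j/2$. It changes $X$ by $\pm\nu r_j$, with the sign of $\rho_j$ if $\rho_j\ne0$. No other row changes any $U_l$. Therefore
\begin{equation}\label{budget}
\sum_{\text{pair steps }i\in[j',j]}r_i\le2\Bigl(S_{j'}+\sqrt L\sum_{i=j'}^{j-1}|\psi_{i+1}-\psi_i|\Bigr).
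\end{equation}
Let $J$ be the first opening, and put $J=k+1$ if there is none.

\medskip\noindent\emph{Step 1: the components $U_l$ are followed closely.} We claim that
\begin{equation}\label{lag}
S_j\le C\delta\sqrt L/\Lambda\qquad\text{for }j\le\min\{J,k\}.
\end{equation}
Let $\tilde S$ be $S$ plus the residual of the row $x_*$, so that $r_j\ge\tilde S/(2L+2)$. Each step before $J$ selects $x_*$, a pair row or some $q_l$. In the first two cases, it lowers $\tilde S$ by at least $\tilde S/(4L+4)$. In the last case, $r_j\le\delta/\sqrt{L'}$, so $\tilde S\le(2L+2)\delta/\sqrt{L'}$. A move of the target raises $\tilde S$ by at most $(1+\delta\sqrt L)/K\le2\delta\sqrt L/K$. By induction, $\tilde S\le C\delta\sqrt L\,(L/K+\sqrt{L/L'})$, which proves \eqref{lag}.

\medskip\noindent\emph{Step 2: an error of order $\varrho$ accumulates along $w$.} Let $j_1=\lceil K\ln\Lambda\rceil\le\min\{k,L'\}$, and let $j\le\min\{j_1,J\}$. By \eqref{phi}, the variation of $\psi$ on $[0,j]$ is at most $C\Lambda\psi_j$. Since $S_1=\sqrt L\,\psi_1$, \eqref{budget} gives $|X_j|\le C\nu\sqrt L\,\Lambda\psi_j=o(\psi_j)$, and hence $0<\rho_j\le2\psi_j$. Some $q_l$ has not yet been selected, and its residual $\psi_j/\sqrt{L'}$ exceeds $\vartheta\rho_j$. Thus $J>j_1$, and every pair step up to $j_1$ raises $X$.

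With $j_0=\lceil K\rceil$, \eqref{phi} and \eqref{lag} now yield
\[
X_{j_1}\ge X_{j_0}\ge\nu\sum_l|u_l^Tx_{j_0-1}|\ge\nu\bigl(\sqrt L\,\psi_{j_0}-S_{j_0}\bigr)\ge c\varrho .
\]
From $j_1$ on, $\psi$ decreases, and $\psi_{j_1}=o(\delta)$. By \eqref{budget} and \eqref{lag},
\begin{equation}\label{late}
\nu\sum_{\text{pair steps }i\ge j_1}r_i=o(\varrho).
\end{equation}
Together with \eqref{budget} on $[1,j_1]$, this gives $c\varrho\le X_J\le C\varrho$. If $J=k+1$, the error is at least $c\varrho$. So assume $J\le k$.

\medskip\noindent\emph{Step 3: there is no repetition.} If $J\le L'$, comparison with an unselected $q_l$ gives $\psi_J\le\vartheta\sqrt{L'}\,|\rho_J|=o(\psi_J+X_J)$. If $J>L'$, then $\psi_J\le\delta\Lambda e^{-\Lambda/2}=o(\varrho)$. In both cases $\psi_J=o(X_J)$. Hence $-\rho_J\ge c\varrho$ and $\psi_J\le-\rho_J$.

Let $j'$ be any opening with $\psi_{j'}\le-\rho_{j'}$. Let $j>j'$ be such that no entry row is selected strictly between $j'$ and $j$. At step $j'$, all $|U_l|$ are at most $2\vartheta|\rho_{j'}|$. By \eqref{budget}, the pair steps between $j'$ and $j$ change $\rho$ by at most
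\[
2\nu\bigl(2L\vartheta+\sqrt L\bigr)|\rho_{j'}|=o(|\rho_{j'}|).
\]
The opening multiplies $\rho$ by $1-\vartheta^2$, and the moves of the target make $\rho$ more negative. Therefore $\rho_j/\rho_{j'}\ge1/2$.

It remains to propagate the inequality $\psi\le-\rho$. At a step $i$ between $j'$ and $j$,
\[
|U_l|\le2\vartheta|\rho_{j'}|+\psi_{j'}/\sqrt L\le C|\rho_i|/\sqrt L .
\]
So a pair step changes $\rho$ by at most $C\nu|\rho_i|/\sqrt L=o(1/K)|\rho_i|$. Also $\vartheta^2=o(1/K)$. Thus every step multiplies $|\rho|$ by at least $1-o(1/K)$, whereas $\psi_{i+1}\le e^{-1/(4K)}\psi_i$ by \eqref{phi}. It follows that $\psi_j\le-\rho_j$. By induction over the openings, the hypothesis of Lemma \ref{lemblocks} holds, and $\rho$ stays negative from step $J$ on.

\medskip\noindent\emph{Step 4: the final error.} Openings lower $X$, so \eqref{late} gives $|\rho_j|\le X_j\le C\varrho$ for $J\le j\le k$. In particular, $|\mu_l|\le C\vartheta\varrho$.

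From step $J$ on, an opening lowers $\rho^2$ by at most $2\mu_l^2$. The pair steps lower it by $o(\varrho^2)$ in total, and the moves of the target do not lower it. Finally, $0\le X_{k+1}-\psi_k\le X_{k+1}\le\|x_k-x_*\|$. Hence
\[
c\varrho^2\le2\sum\mu_l^2+\|x_k-x_*\|^2 .
\]
Either the error is at least $c\varrho$, or Lemma \ref{lemblocks} bounds it below by $c_\beta\varrho(K/k)^\beta$.

Now fix $\Lambda$, so that $\varrho$ is at least a constant multiple of $\delta$. Lemma \ref{lemtransfer} gives $W(k,K,\delta)\ge c_\beta\delta(K/k)^\beta$. Together with \eqref{low1}, this proves Theorem \ref{main}(ii). \hfill$\square$

\section{Conclusions}\label{sec4}
The dimension-free worst-case error of the multi-step extended maximum residual Kaczmarz method has been determined, up to factors $k^{o(1)}$, as a function of the number of inner steps and the condition number. The optimal number is about $n\max\{(\kappa-1)^2,1/k\}$. When the columns are nearly orthogonal and of nearly equal norm, exceeding this number increases both the cost and the worst-case error.

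The upper bound concerns incoherent matrices with $\kappa\le2$ and the initial phase $k\le\sqrt n$, and it says nothing about the eventual linear rate. The lower bound holds for every larger class of systems. The sharp logarithmic factors, and the effect of varying $\omega$ during the iteration, remain open.

\end{document}
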